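# Lagrangian Dual Bounds for the Stabilization BMI and the Closed-Loop Poles They Detect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian dual branch and bound for Bilinear Matrix Inequality (BMI) problems converges under a dual regularity assumption. This assumption fails for the stabilization BMI with an unbounded Lyapunov matrix, and we determine what the dual bound computes there. For every minimal plant under unstructured static output feedback, the best bound from multipliers polynomial in the gain is given by the *leftmost* closed-loop pole, although the optimal value is given by the rightmost one.

We then allow multipliers of degree $d-1$ in the Lyapunov matrix. Suppose that the characteristic polynomial has full symmetric Galois group, as it does for generic plants. Then the bound detects exactly the $d$-th pole from the left on every box of gains in which a simple real pole occurs. It detects exactly the $2d$-th pole on every box in which all poles are simple and nonreal. Other products of the constraints with the same total degree $d$ in the Lyapunov matrix do no better, whatever their degree in the gain. A problem with one gain and $\nu$ states can therefore require degree $\nu$.

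## 1 Introduction

Let a closed-loop matrix $A(x)\in R^{\nu\times\nu}$ depend affinely on design parameters $x$. Optimizing its decay rate is the BMI problem

$$\inf\ \alpha\ :\quad x\in X\subset R^n,\quad P\succeq I, \tag{1}$$

$$H_\alpha(x,P):=2\alpha P-A(x)'P-PA(x)\succ0, \tag{2}$$

where $X$ is a box. Denote by $a_1(x)\le\dots\le a_\nu(x)$ the real parts of the poles, that is, of the roots of $\chi(x,s)=\det(sI-A(x))$. Put $a_j=a_\nu$ for $j>\nu$. The optimal value is $f_X^*=\min_Xa_\nu$.

Branch and bound (BB) methods for BMIs branch either on all variables [5] or only on the complicating ones [2, 11], here $(x,\alpha)$. Tuan, Apkarian and Nakashima [11] compute lower bounds from the Lagrange dual, strengthened by redundant products of constraints. They prove convergence under an assumption (R) of strict dual feasibility, and suggest that this assumption can be removed by reformulation or replaced by strict primal feasibility. Tuy [12] studies the conditions under which such dual bounds converge, and Kannan and Barton [8] study orders of convergence. Hol and Scherer [7] dualize the Lyapunov variable in $H_\infty$ synthesis with multipliers polynomial in the controller. Such multipliers exist whenever the dual inequalities are strictly feasible over a compact parameter set [3].

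For (1)-(2), strict dual feasibility asks for $Z\succeq0$ with $\mathrm{Tr}\,ZH_\alpha(x,P)<0$ for all nonzero $P\succeq0$. This is impossible as soon as one pole lies to the left of $\alpha$. Two questions arise. What does the dual bound compute in that case? And how far must one go with products of constraints to recover the true value?

In this paper we show that the answer is a pole, selected by the degree in $P$. Let $\psi_d(M)$ be the best bound on a box $M$ from multipliers of degree at most $d-1$ in $P$ and arbitrary degree in $x$. If $\chi$ is irreducible, then $\psi_1(M)=\min_Ma_1$. If $\chi$ has Galois group $S_\nu$ over $R(x)$, then

$$\psi_d(M)=\begin{cases}\min_Ma_d&\text{if a simple real pole occurs at some }x\in M,\\ \min_Ma_{2d}&\text{if all poles are simple and nonreal throughout }M.\end{cases}$$

On the remaining boxes we prove that $\psi_d(M)$ lies between these two values.

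The obstruction is algebraic: a certificate must vanish on the stable modes, and a polynomial cannot distinguish these from their Galois conjugates. The idea of conjugating the forced zeros of a nonnegative polynomial is borrowed from Scheiderer's work on rational sums of squares [10]. Naldi and Sinn [9] give a related rational semidefinite program with no rational infeasibility certificate. Those results concern existence over $\mathbb Q$. Here the field is $R(x)$, the obstruction occurs for generic plants, and we find the exact degree at which it disappears. Our results concern the BMI formulation, and do not apply to methods that first eliminate $P$, as in [6].

Section 2 defines the bounds and computes $\psi_1$. Section 3 constructs multipliers of higher order, and Section 4 proves that they are optimal. Section 5 applies the results to output feedback and to the BB algorithm. Throughout, boxes are compact with nonempty interior, and *generic* means outside the zero set of a nonzero polynomial. A prime denotes transposition without conjugation, and a star denotes conjugate transposition.

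## 2 The stabilization BMI and its dual

A *multiplier of order $d$* on $M$ is a nonzero real symmetric polynomial matrix $Z(x,P)$, of degree at most $d-1$ in $P$, such that $Z\succeq0$ for $x\in M$, $P\succeq I$. It *excludes* $\alpha$ if

$$\mathrm{Tr}\,Z(x,P)H_\alpha(x,P)\le0\qquad\forall x\in M,\ P\succeq I. \tag{3}$$

In that case (2) has no solution over $M$. Indeed, the solutions would contain an open set, and $Z\ne0$ at some point of that set. Let $\psi_d(M)$ be the supremum of the values excluded by multipliers of order $d$. Clearly $\psi_1(M)\le\psi_2(M)\le\dots\le f_M^*$.

The Lagrangian bound on a box $M\times J$ of complicating variables is

$$\sup_{Z\succeq0}\ \inf\{\alpha-\mathrm{Tr}\,ZH_\alpha(x,P):\ x\in M,\ \alpha\in J,\ P\succeq I\}. \tag{4}$$

In [11] the LMI constraints and their products with the box constraints are dualized too. The added terms are nonpositive on the set in (4), so they cannot raise this bound. The nonnegativity of the remaining variables required there can be obtained by splitting on the signs of the entries of $P$. Corollary 1 below allows for such splitting.

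If (4) exceeds some $\alpha_0\in J$, then a constant multiplier excludes $\alpha_0$. So $\psi_1$ limits what (4) can prove.

**Proposition 1** *Let $\pi$ run over the irreducible factors of $\chi$ in $R[x,s]$, taken monic in $s$. Then*

$$\psi_1(M)=\max_\pi\ \min\{\mathrm{Re}\,s:\ x\in M,\ \pi(x,s)=0\}.$$

*In particular, $\psi_1(M)=\min_Ma_1$ if $\chi$ is irreducible.*

**Proof:** For $Z=Z(x)$, condition (3) says that $N:=AZ+ZA'-2\alpha Z\succeq0$ on $M$. We begin with a standard step from inertia theory [4]. If $Zu=0$, then $u'Nu=0$, and hence $0=Nu=ZA'u$. The range of $Z(x)$ is thus invariant under $A(x)$ for all $x\in M$. The minors of $[Z,AZ]$ of order above the generic rank of $Z$ therefore vanish identically, so the range of $Z$ over the field $R(x)$ is invariant as well.

The characteristic polynomial of $A$ on this range divides $\chi$. Let $\pi$ be one of its irreducible factors. For generic $x\in M$, the roots of $\pi$ are eigenvalues of $A(x)$ on the range of $Z(x)$. Since $Z(x)$ is positive definite on its range, $N\succeq0$ gives $\mathrm{Re}\,s\ge\alpha$ for these roots. By continuity this holds on all of $M$.

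Conversely, suppose that all roots of a factor $\pi$ satisfy $\mathrm{Re}\,s>\alpha$ on $M$. Choose a nonzero polynomial vector $u(x)$ with $\pi(x,A)u=0$, and put $V=[u,Au,\dots,A^{e-1}u]$ with $e=\deg_s\pi$. Then $AV=VC$ for a companion matrix $C$ of $\pi$. The equation $CG+GC'-2\alpha G=I$ has a continuous solution $G(x)\succ0$ on $M$. For a sufficiently close symmetric polynomial approximation $\tilde G$, the multiplier $V\tilde GV'$ excludes $\alpha$. □

## 3 Multipliers of higher order

The first construction uses the Christoffel–Darboux kernel of an inner product defined by $P$.

**Proposition 2** *If $A(x)$ has distinct eigenvalues for generic $x$, then $\psi_d(M)\ge\min_Ma_d$.*

**Proof:** We may take $d\le\nu$. Let $\alpha<\min_Ma_d$, and shift $A$ so that $\alpha=0$. For $0\le i,k\le d-1$ put $\Gamma_{ik}=\mathrm{Tr}\big((A')^kPA^i\big)$, and define

$$Z(x,P)=\sum_{i,k}(\mathrm{adj}\,\Gamma)_{ik}\,A^iQ(x)(A')^k, \tag{5}$$

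where $Q(x)\succeq0$ is a polynomial matrix to be chosen. As $\Gamma$ is a Gram matrix, $\mathrm{adj}\,\Gamma\succeq0$ and hence $Z\succeq0$. The degree of $Z$ in $P$ is at most $d-1$.

Suppose that $A(x)$ has distinct eigenvalues and $P\succ0$. Then

$$\langle\varphi,\theta\rangle=\mathrm{Tr}\,\theta(A)'P\varphi(A)$$

is an inner product on the real polynomials of degree less than $d$. For any orthonormal basis $\varphi_1,\dots,\varphi_d$,

$$-\mathrm{Tr}\,ZH_0=\det\Gamma\cdot\mathrm{Tr}\,K(AQ+QA'),\qquad K=\sum_i\varphi_i(A)'P\varphi_i(A). \tag{6}$$

The matrix $K$ does not depend on the basis, and it satisfies $K\succeq0$ and $\mathrm{Tr}\,K=d$.

Fix $\bar x\in M$. At most $d-1$ eigenvalues of $A(\bar x)$ have nonpositive real part. For $x$ near $\bar x$, let $\chi_-$ be the real monic polynomial whose roots continue this group. Let $\Pi(x)$ be the spectral projector onto the other eigenvalues. By the Cayley–Hamilton theorem, $\chi_-(A)=\chi_-(A)\Pi$. Since $\deg\chi_-<d$, we may take $\varphi_1$ proportional to $\chi_-$. This gives

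$$\mathrm{Tr}\,K\Pi\Pi'\ \ge\ \|P^{1/2}\varphi_1(A)\Pi\|_F^2=1. \tag{7}$$

The matrix

$$\bar Q=\int_0^\infty e^{-tA(\bar x)}\Pi(\bar x)\Pi(\bar x)'e^{-tA(\bar x)'}dt\ \succeq\ 0$$

solves $A\bar Q+\bar QA'=\Pi\Pi'$ at $\bar x$. On a neighborhood of $\bar x$ the two sides differ by at most $1/(2d)$ in spectral norm. There, (7) gives

$$\mathrm{Tr}\,K(A\bar Q+\bar QA')\ge1/2\qquad\forall P\succ0.$$

This inequality is linear in $\bar Q$. A partition of unity therefore yields a continuous $Q_0(x)\succeq0$ satisfying it wherever $K$ is defined on $M$. Approximate $Q_0+\delta I$ within $\delta$ by a symmetric polynomial matrix $Q$. Then $Q\succeq0$. Because $\mathrm{Tr}\,K=d$, the inequality holds for $Q$ with right side $1/4$ when $\delta$ is small.

By (6) and continuity, $-\mathrm{Tr}\,ZH_0\ge\frac14\det\Gamma$ for all $x\in M$, $P\succeq I$. The right side is nonnegative and generically positive. Thus $Z\neq0$, and $Z$ excludes $0$. □

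When there are no real poles, each degree in $P$ accounts for a conjugate pair.

**Proposition 3** *If all poles are simple and nonreal for every $x\in M$, then $\psi_d(M)\ge\min_Ma_{2d}$.*

**Proof:** Write $\nu=2N$. We may take $d\le N$ and, after a shift, $\alpha=0<\eta:=\min_Ma_{2d}$. Choose eigenvalues $\lambda_i$ and unit eigenvectors $v_i$ of $A(x)$, $i=\pm1,\dots,\pm N$, continuously on $M$, with $\lambda_{-i}=\bar\lambda_i$ and $v_{-i}=\bar v_i$. Put $\rho_i=\mathrm{Re}\,\lambda_i$ and $q_i(P)=v_i^*Pv_i$, and define

$$E(H,P)=\sum_S\sum_{i\in S}q_i(H)\prod_{l\in S\setminus\{i\}}q_l(P),$$

where $S$ runs over the $d$-element subsets of $\{1,\dots,N\}$.

A tensor $Y\in(\mathbb C^\nu)^{\otimes2d}$ defines a multilinear form $Y(P_1,\dots,P_d)$, by pairing slots $2l-1$ and $2l$ with $P_l$. Call $T=v_{i_1}\otimes\dots\otimes v_{i_{2d}}$ *admissible* if its indices are distinct. We claim that for such $T$ and real $H,P\succeq0$,

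$$|T(H,P,\dots,P)|\le E(H,P). \tag{8}$$

To see this, join $i_{2l-1}$ to $i_{2l}$ for each $l$, and join opposite indices $i,-i$ when both occur. This graph is a union of two matchings, so it is bipartite. Each color class has $d$ elements, contains no opposite pair, and contains exactly one of $i_1,i_2$. The Cauchy–Schwarz inequality

$$|v_i'Pv_k|\le\big(q_i(P)q_k(P)\big)^{1/2},$$

applied also to $H$, bounds the left side of (8) by the geometric mean of two terms of $E$, one for each class. This proves (8). Note also that

$$T(A'P+PA,P,\dots,P)=(\lambda_{i_1}+\lambda_{i_2})\,T(P,\dots,P). \tag{9}$$

Put $\tau=d/\eta$ and

$$Y_0=\sum_S\sum_{i\in S}e^{\tau\rho_i}\,\mathrm{Re}(v_i\otimes\bar v_i)\otimes\bigotimes_{l\in S\setminus\{i\}}\mathrm{Re}(v_l\otimes\bar v_l),$$

with the last factors in increasing order of $l$. This real tensor is a combination of admissible ones. Each $S$ contains an index with $\rho_i\ge\eta$, and $\rho e^{\tau\rho}\ge-1/(e\tau)$ for all real $\rho$. Hence $\sum_{i\in S}\rho_ie^{\tau\rho_i}\ge\eta/2$. For some $c>0$, uniformly on $M$, we obtain

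$$Y_0(H,P,\dots,P)\ge cE(H,P),\qquad Y_0(A'P+PA,P,\dots,P)\ge cE(P,P). \tag{10}$$

It remains to make $Y_0$ polynomial in $x$. Let $A_k$ denote $A$ acting on slot $k$, and put

$$\Delta(x)=\prod_{1\le k<l\le2d}(A_k-A_l).$$

This is a real polynomial operator. Its complex range is the span of the admissible tensors, so its rank is constant on $M$. Hence $Y_0=\Delta g_0$ with $g_0$ real and continuous.

Approximate $g_0$ uniformly by a real polynomial $g$, and set $Y=\Delta g$. Then $Y-Y_0$ is a combination of admissible tensors with uniformly small coefficients. By (8) and (9), both inequalities in (10) hold for $Y$ with $c/2$ in place of $c$. Define the symmetric matrix $Z$ by $\mathrm{Tr}\,Z(x,P)H=Y(H,P,\dots,P)$ for symmetric $H$. It is a multiplier of order $d$ that excludes $0$. □

## 4 Exact value of the bounds

We prove the matching upper bounds for a larger class of certificates, which includes products of the BMI with itself.

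A *test of degree $d$* on $M$ is a nonzero real polynomial $\beta(x,P;H_1,\dots,H_r)$, $0\le r\le d$, with the following properties:

- it is linear in each symmetric matrix $H_i$;
- it has degree at most $d-r$ in $P$;
- it is nonnegative for $x\in M$, $P\succeq I$, $H_i\succeq0$.

Substituting $H_\alpha(x,P)$ for every $H_i$ gives a polynomial $\beta_\alpha(x,P)$, and $\beta_\alpha\ge0$ is a consequence of the constraints. A multiplier of order $d$ gives the test $\mathrm{Tr}\,Z(x,P)H_1$.

Let $\beta^\circ$ be the homogeneous part of $\beta$ of highest degree in $P$. Replacing $P$ by $tP$ and letting $t\to\infty$ shows that $\beta^\circ\ge0$ for $x\in M$, $P\succeq0$, $H_i\succeq0$.

We consider three cases, each with its own integer $k$.

- **(i)** $\chi$ is irreducible, $d=1$, and $k=1$.
- **(ii)** $\chi$ has Galois group $S_\nu$ over $R(x)$, a simple real pole occurs at some $x\in M$, and $k=\min\{d,\nu\}$.
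- **(iii)** $\chi$ has Galois group $S_\nu$ over $R(x)$, and $k=\min\{2d,\nu\}$.

For a subspace $U\subset R^\nu$, let $\mathcal S_U$ be the space of symmetric matrices with range in $U$.

**Lemma 1** *In each of these cases, let $\beta$ be a test of degree $d$ on $M$. For generic $x\in M$ and every real $A(x)'$-invariant subspace $U$ with $\dim U\ge k$, the polynomial $\beta^\circ(x,\cdot)$ does not vanish identically when all its matrix arguments range over $\mathcal S_U$.*

**Proof:** Let $\lambda_1,\dots,\lambda_\nu$ be the roots of $\chi$ in a splitting field over $R(x)$. They are distinct, and the Galois group permutes them transitively. Choose $b\in R^\nu$ so that

$$w(x,s)=\mathrm{adj}(sI-A(x)')\,b \tag{11}$$

is nonzero at $s=\lambda_1$, and hence at every root. The columns of $W=[w(x,\lambda_1),\dots,w(x,\lambda_\nu)]$ then form an eigenbasis of $A'$.

*Case (i).* If $\beta^\circ$ depends only on $x$, there is nothing to prove. Otherwise it equals $\mathrm{Tr}\,Z(x)Y$, where $Y$ is its only matrix argument and $0\ne Z\succeq0$ on $M$. Since $ZW\ne0$, transitivity shows that some entry of $Zw(x,\lambda_i)$ is nonzero for all $i$. The product of this entry over $i$ is a nonzero polynomial in $x$. So for generic $x\in M$ we have $Zw\neq0$, and hence $w^*Zw>0$, for every column $w$ of $W$. One such column lies in the complexification of $U$, and we take $Y=\mathrm{Re}\,ww^*$.

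*Cases (ii) and (iii).* Expand

$$\beta^\circ(x,W\hat PW';W\hat H_1W',\dots,W\hat H_rW')$$

in the entries of the hatted matrices. Give each $(i,l)$ entry the weight $e_i+e_l\in\mathbb Z^\nu$, where the $e_i$ are the unit vectors, and add weights over products. Let $\Sigma$ be the set of weights of the monomials that occur. It is nonempty, and each $\mu\in\Sigma$ has nonnegative entries with sum at most $2d$.

Each coefficient of the expansion is a real polynomial expression $c(x,\lambda_1,\dots,\lambda_\nu)$. Its values under all permutations $\sigma$ of the roots are Galois conjugates. Therefore

$$\prod_{\sigma\in S_\nu}\big(t-c(x,\lambda_{\sigma(1)},\dots,\lambda_{\sigma(\nu)})\big)\in R[x][t]$$

either equals $t^{\nu!}$ or has a nonzero constant term. The same argument applies to $\det W$. It follows that for generic real $x$, with any numbering of the poles, $W$ is invertible and the weight set is exactly $\Sigma$. Renumbering the poles permutes the weights. Hence $\Sigma$ is invariant under all coordinate permutations.

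Let $m$ be the least number of nonzero entries of a weight in $\Sigma$. Clearly $m\le\min\{2d,\nu\}$. We claim that $m\le d$ in case (ii).

Suppose that $m>d$. Then a weight with $m$ nonzero entries has an entry equal to $1$. A simple real pole persists under perturbation, so we may choose a generic $x\in M$ that has one. Since a real pole is available, there is a set $S$ of exactly $m-1$ poles that is closed under complex conjugation. Let $D_t$ be diagonal, with entries $1$ on $S$ and $t$ elsewhere. Then $T_t=WD_tW^{-1}$ is real for real $t$.

Apply the congruence $Y\mapsto T_tYT_t'$ to all matrix arguments. A monomial of weight $\mu$ is multiplied by $t^{\sum_{i\notin S}\mu_i}$. This exponent is never zero, by the definition of $m$. By the symmetry of $\Sigma$, it equals $1$ for some $\mu\in\Sigma$. Thus

$$\beta^\circ(x,T_tPT_t';T_tH_1T_t',\dots,T_tH_rT_t')=t\,\gamma(P;H_1,\dots,H_r)+O(t^2),$$

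where $\gamma$ is a nonzero real polynomial. Choose positive definite arguments with $\gamma\ne0$. The left side is nonnegative for all real $t$, while the right side changes sign at $t=0$. This contradiction proves the claim.

In both cases, then, $m\le k$. For generic $x$, the complexification of $U$ is spanned by at least $m$ columns of $W$. By symmetry, some weight in $\Sigma$ is supported on the indices of these columns. So $\beta^\circ$ does not vanish identically on the complexification of $\mathcal S_U$, and hence not on $\mathcal S_U$ itself. □

**Proposition 4** *In each of the cases (i)-(iii), let $\alpha>\min_Ma_k$. For every finite family of tests of degree $d$ on $M$, there are $x\in M$ and $P\succeq I$ at which $\beta_\alpha(x,P)>0$ for all members of the family.*

**Proof:** Choose $x\in M$ with $a_k(x)<\alpha$ that is generic for all the tests. Let $U$ be the invariant subspace of $A(x)'$ belonging to the poles with real part less than $\alpha$. Then $\dim U\ge k$, and $P\mapsto H_\alpha(x,P)$ maps $\mathcal S_U$ into itself.

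By Lyapunov's theorem, there is a nonempty open set of $P\in\mathcal S_U$ for which both $P$ and $H:=H_\alpha(x,P)$ are positive definite on $U$. By Lemma 1, we can choose $P$ in this set so that each multilinear form $\beta^\circ(x,P;\cdot)$ is nonzero on $\mathcal S_U^{\,r}$.

Such a form is nonnegative on semidefinite arguments, and semidefinite matrices span $\mathcal S_U$. So it is positive at some semidefinite tuple $(H_1,\dots,H_r)\in\mathcal S_U^{\,r}$. Since $H\succeq cH_i$ for some $c>0$, monotonicity in each argument gives $\beta^\circ(x,P;H,\dots,H)>0$.

These finitely many strict inequalities persist when $P$ is replaced by $P+\delta I$ and $H$ by $H_\alpha(x,P+\delta I)$, for small $\delta>0$. For large $t$, the matrix $t(P+\delta I)$ has the required properties. □

**Theorem 1** *Suppose that $\chi$ has Galois group $S_\nu$ over $R(x)$. For every box $M$ and every $d\ge1$,*

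$$\min_Ma_d\ \le\ \psi_d(M)\ \le\ \min_Ma_{2d}.$$

*The left inequality is an equality if a simple real pole occurs at some $x\in M$, which is always so when $\nu$ is odd. The right inequality is an equality if all poles are simple and nonreal throughout $M$.*

**Proof:** The poles are distinct for generic $x$, so Propositions 2 and 3 give the lower bounds. For the upper bounds, apply Proposition 4 to the single test $\mathrm{Tr}\,ZH_1$. If $\nu$ is odd, every generic $x$ has a simple real pole. □

**Remarks.** Proposition 4 also gives a degree bound for Positivstellensatz refutations. Consider terms

$$g(x)\,\mathrm{Tr}\big[\Theta(x,P)\,\big((P-I)^{\otimes i}\otimes H_\alpha^{\otimes r}\big)\big],$$

where $g\ge0$ on $M$ and $\Theta$ is a matrix sum of squares. They include the Kronecker product constraints of [1]. Each nonzero term comes from a test of degree $\deg_P\Theta+i+r$.

Suppose that the group is $S_\nu$, a simple real pole occurs in $M$, and $j$ poles lie strictly to the left of $\alpha$ at some point of $M$. Then a nonempty sum of such terms can be nonpositive for all $x\in M$, $P\succeq I$ only if one of them has $\deg_P\Theta+i+r\ge j+1$. No increase of the degree in $x$ can compensate.

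In the other direction, the matrix $Q$ in (5) can be taken constant near each point. The degree of (5) in $x$ is then at most $d(d-1)$. Hence, if the poles are generically distinct, any given $\alpha<f_X^*$ is excluded on all sufficiently small boxes in $X$ by multipliers of order $\nu$ and of degree at most $\nu(\nu-1)$ in $x$.

## 5 Application to an output feedback problem

Let $A(x)=A_0+BKC$, where $x$ lists all entries of the gain $K$. We first verify the algebraic assumptions.

**Proposition 5** *If $(A_0,B,C)$ is minimal, then $\chi$ is irreducible. For generic $(A_0,B,C)$ of any given dimensions, its Galois group is $S_\nu$.*

**Proof:** For a minimal plant, $G(s)=C(sI-A_0)^{-1}B$ is nonzero. After a change of input and output bases, all its entries are nonzero. Every entry of $K$ then occurs in

$$\chi=\det(sI-A_0)\det(I-KG(s)).$$

Moreover, $\chi$ has degree one in the entries of any single row of $K$ taken together, and likewise for columns. In a factorization $\chi=\pi_1\pi_2$, each row and each column therefore occurs in only one factor. So one factor is independent of $K$. Its roots would be fixed modes, and a minimal plant has none [13]. That factor is thus constant.

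For the second assertion, let only the first entry $x$ of $K$ be nonzero. Then $\chi=g(s)-xh(s)$, where $g$ is monic of degree $\nu$ and $\deg h<\nu$. Every such pair $(g,h)$ arises from some plant.

Suppose that $g,h$ are coprime and that the discriminant of $g-xh$ has only simple zeros in $x$. Continuation in $x\in\mathbb C$ permutes the roots transitively, and the loops around these zeros act as transpositions. A transitive group generated by transpositions is $S_\nu$, and these permutations belong to the Galois group of $\chi$.

The discriminant has degree at most $2\nu-2$. Coprimeness together with $2\nu-2$ distinct zeros is thus a Zariski open condition. It is nonempty because, by Riemann's existence theorem, there are rational functions of degree $\nu$ with $2\nu-2$ distinct finite critical values. □

The next statement applies in particular to every minimal plant.

**Corollary 1** *Let $\chi$ be irreducible. Suppose that the initial range of $\alpha$ contains a number $\alpha_0$ with*

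$$\min_Xa_1<\alpha_0<f_X^*-\varepsilon.$$

*Then a BB algorithm with tolerance $\varepsilon$ that deletes sets by the bound (4) cannot terminate. This remains true if $Z$ may be polynomial in $x$ and the set $P\succeq I$ may also be split into finitely many arbitrary pieces.*

**Proof:** Termination gives a finite cover by nonempty sets $M_l\times J_l\times\mathcal P_l$, each with bound at least $f_X^*-\varepsilon>\alpha_0$. Choose a box $M\subset X$ on which $a_1<\alpha_0$ and which is contained in or disjoint from each $M_l$. The sets $\mathcal P_l$ with $M\subset M_l$ and $\alpha_0\in J_l$ cover $\{P\succeq I\}$. Each has a nonzero multiplier $Z_l$ with $\mathrm{Tr}\,Z_lH_{\alpha_0}<0$ on $M\times\mathcal P_l$. This contradicts case (i) of Proposition 4. □

**A damped inverted pendulum.** Take

$$A(x)=\begin{bmatrix}0&1\\x&-1\end{bmatrix},\qquad X=[1,2],\qquad\lambda_{1,2}=\frac{-1\mp\sqrt{1+4x}}2.$$

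No gain in $X$ is stabilizing, and $f_X^*=(\sqrt5-1)/2$. Yet $\psi_1(X)=-2$, and $\psi_1\le-(1+\sqrt5)/2$ on every subinterval.

Order two suffices. With $v_i=(1,\lambda_i)'$ and $p_i=v_i'Pv_i$, the matrix

$$Z=\lambda_2^2\,p_2\,v_1v_1'+\lambda_1^2\,p_1\,v_2v_2'\succeq0$$

is symmetric in the two roots, and hence polynomial in $x$. It satisfies $\mathrm{Tr}\,Z(A'P+PA)=2xp_1p_2>0$, which proves instability on all of $X$.

The same plant shows that strict primal feasibility cannot replace assumption (R) of [11]. Consider

$$\inf\ t:\quad x\in[1,2],\quad P\succeq I,\quad P_{12}\le0,\quad t\ge0,\quad A'P+PA\prec tI.$$

With $y=(P_{11},-P_{12},P_{22},t)\ge0$, this has the form treated in [11], and it is strictly feasible for every $x$. Evaluating the BMI at $v_2$ shows that its value is at least $\sqrt5-1$.

The stable eigenvector $w=(1+\lambda_1,1)'$ of $A'$ has entries of opposite signs, so $P=I+\tau ww'$ is admissible for all $\tau\ge0$. Its direction varies with $x$. Hence each constant multiplier $Z\ne0$ has $w'Zw>0$ somewhere in any interval, and there the Lagrangian tends to $-\infty$ as $\tau\to\infty$. The dual bound is therefore at most $0$ on every interval.

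**One gain and $\nu$ states.** For $\nu\ge2$, take a companion realization of $\chi=s^\nu-\nu s-x$ on $X=[0,1]$. The discriminant has simple zeros, so the group is $S_\nu$. The optimal value is $\nu^{1/(\nu-1)}$, attained at $x=0$ by a simple real pole. All other poles at $x=0$ lie strictly to its left. Theorem 1 gives

$$\psi_{\nu-1}(X)<\psi_\nu(X)=f_X^*.$$

**Bounded Lyapunov matrices.** In computations one often imposes $P\preceq\kappa I$. This excludes only the gains that have a well conditioned Lyapunov matrix, and the obstruction returns as a growing number of boxes.

**Proposition 6** *Let $\chi$ be irreducible, $\nu\ge2$, and $a_1<\alpha$ on $X$. Fix $D\ge0$ and put $D'=\nu(D+\nu-1)$. Suppose that $X$ is covered by subboxes, each with a multiplier $Z(x)$ of degree at most $D$ that satisfies (3) for $I\preceq P\preceq\kappa I$, where $\kappa\ge2$. Then the number of boxes is at least $c\,\kappa^{1/(2D')}$, with $c>0$ independent of $\kappa$.*

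**Proof:** The constants $c_i>0$ below are independent of $\kappa$ and of the subbox $M$. Normalize the coefficient vector of $Z$ to unit length. For $x\in M$, let $\lambda$ be a leftmost pole and $w=w(x,\lambda)$ as in (11). If $w\neq0$, apply (3) with

$$P=I+(\kappa-1)\,\mathrm{Re}(ww^*)/|w|^2.$$

This gives $w^*Zw\le c_1/\kappa$, and hence $|Zw|\le c_2\kappa^{-1/2}$. The last inequality is trivial if $w=0$.

Put $N_l(x)=\prod_i\big(Z(x)w(x,\lambda_i)\big)_l$. These are real polynomials of degree at most $D'$, since $|\lambda_i|=O(1+|x|)$. They are bounded by $c_3\kappa^{-1/2}$ on $M$.

As in case (i) of Lemma 1, they cannot all vanish identically for any $Z\neq0$. Compactness of the set of normalized $Z$ gives $\max_l\max_X|N_l|\ge c_4$. Chebyshev's growth bound for polynomials, applied in each coordinate, gives

$$\max_X|N_l|\le c_5(\mathrm{vol}\,M)^{-D'}\max_M|N_l|.$$

Thus $\mathrm{vol}\,M\le c_6\kappa^{-1/(2D')}$, and the assertion follows. □

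## 6 Concluding remarks

For the stabilization BMI, dual regularity cannot be dropped. When the characteristic polynomial is irreducible, multipliers polynomial in the gain detect only the leftmost pole. When its Galois group is $S_\nu$, each additional degree in the Lyapunov matrix moves the bound by one pole on boxes containing a simple real pole, and by one conjugate pair on boxes with only simple nonreal poles.

For $d\ge2$, two cases remain open. We have not determined the exact bound for smaller Galois groups. On boxes that contain a multiple pole but no simple real pole, we have only the two inequalities of Theorem 1.

## References

[1] K.M. Anstreicher, Kronecker product constraints with an application to the two-trust-region subproblem, *SIAM J. Optimization* 27(2017), 368-378.

[2] E. Beran, L. Vandenberghe, S. Boyd, A global BMI algorithm based on the generalized Benders decomposition, *Proc. of the European Control Conference*, 1997.

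[3] P.-A. Bliman, An existence result for polynomial solutions of parameter-dependent LMIs, *Systems & Control Letters* 51(2004), 165-169.

[4] D. Carlson, H. Schneider, Inertia theorems for matrices: the semidefinite case, *J. Math. Anal. Appl.* 6(1963), 430-446.

[5] K.C. Goh, M.G. Safonov, G.P. Papavassilopoulos, Global optimization for the biaffine matrix inequality problem, *J. Global Optimization* 7(1995), 365-380.

[6] D. Henrion, J.B. Lasserre, Convergent relaxations of polynomial matrix inequalities and static output feedback, *IEEE Trans. Automatic Control* 51(2006), 192-202.

[7] C.W.J. Hol, C.W. Scherer, A sum-of-squares approach to fixed-order $H_\infty$-synthesis, in *Positive Polynomials in Control*, Springer, 2005.

[8] R. Kannan, P.I. Barton, Convergence-order analysis of branch-and-bound algorithms for constrained problems, *J. Global Optimization* 71(2018), 753-813.

[9] S. Naldi, R. Sinn, Conic programming: infeasibility certificates and projective geometry, arXiv:1810.11792.

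[10] C. Scheiderer, Sums of squares of polynomials with rational coefficients, *J. Eur. Math. Soc.* 18(2016), 1495-1513.

[11] H.D. Tuan, P. Apkarian, Y. Nakashima, A new Lagrangian dual global optimization algorithm for solving bilinear matrix inequalities, *Int. J. Robust and Nonlinear Control* 10(2000), 561-578.

[12] H. Tuy, On solving nonconvex optimization problems by reducing the duality gap, *J. Global Optimization* 32(2005), 349-365.

[13] S.H. Wang, E.J. Davison, On the stabilization of decentralized control systems, *IEEE Trans. Automatic Control* 18(1973), 473-478.
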